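\documentclass[aps,pra,10pt,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{\mathsf{T}}
\allowdisplaybreaks

\begin{document}

\title{Optimal thermal-state sample complexity of energy minimization
and semi-definite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Finding the lowest energy of a quantum system with prescribed expected values
of $c$ non-commuting charges is a semi-definite program (SDP), and hybrid
quantum--classical algorithms solve it by measuring copies of low-temperature
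thermal states. Liu, Minervini, Patel, and Wilde showed that order
$\eps^{-4}$ copies suffice for accuracy $\eps$, and estimating even one thermal
expectation value takes order $\eps^{-2}$ copies in general. We show that the
minimum energy can nevertheless be found from a number of copies that is
logarithmic in $1/\eps$. If $r$ bounds the optimal chemical potential and $G$
bounds the range of the charges, then a polynomial-time algorithm succeeds
with probability $1-\delta$ using
$O(c\ln(1+r^2G^2/(c\eps^2))+\ln(1/\delta))$ copies in expectation. This count
does not depend on the dimension, the norm of the Hamiltonian, or a spectral
gap. For constant $\delta$ we prove a matching black-box lower bound, valid at
all temperatures. The main step is a joint measurement of the energy and the
charges that turns one copy of any low-energy state into a cutting plane for
the dual problem. The algorithm extends to general SDPs with a trace bound.
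\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

Thermal states link statistical mechanics to optimization. They solve entropy
maximization problems with linear constraints~\cite{Jaynes}, and they are the
iterates of the quantum solvers for semi-definite programs (SDPs) that are
based on matrix multiplicative weights~\cite{BS17,BKLLSW,AG19}. These solvers
have one expensive step. Measuring an observable or simulating a Hamiltonian
takes time polynomial in the number of qubits, whereas preparing a cold thermal
state is in general as hard as finding a ground energy. The number of thermal
states consumed, called the sample complexity, is therefore a basic measure of
cost.

Liu, Minervini, Patel, and Wilde~\cite{LMPW} studied this cost for a
Hamiltonian $H$ and charges $Q_1,\ldots,Q_c$ in dimension $d$, given by Pauli
coefficient vectors $h$ and $a_1,\ldots,a_c$. Their main theorem states that
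stochastic gradient ascent on the chemical potentials estimates the constrained
minimum energy to accuracy $\eps$, in expectation over the ascent, from
\begin{equation}
O\!\left(\frac{r^2\ln(1/\delta)\ln d}{\eps^4}
\max\Big\{\sum\nolimits_i\|a_i\|_1^2,\ \|h\|_1\Big\}^2\right)
\label{eq:old}
\end{equation}
samples at temperature $T=\eps/(4\ln d)$. Here $r$ bounds the norm of the
optimal chemical potential and $\delta$ is a failure probability. The framework
has since been carried over to Fermi--Dirac and Bose--Einstein
statistics~\cite{FD,BE,Unified}.

Better estimators can lower the exponent in~\eqref{eq:old}, but only so far.
Chen and Gily\'en~\cite{CG26} proved that estimating thermal expectation values
to accuracy $\eps$ requires $\Omega(\eps^{-2})$ samples, even with black-box
access to the Hamiltonian. This suggests that $\eps^{-2}$ is also the limit for
energy minimization. We show that, for a given number of charges, the true cost
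is exponentially smaller.

\subsection{Summary of contributions}

Under the hypotheses of~\cite{LMPW}, and at the same temperature, we
replace~\eqref{eq:old} by an expected sample count of
\begin{equation}
O\!\left(c\ln\!\Big(1+\frac{r^2\sum_i\|a_i\|_1^2}{c\,\eps^2}\Big)
+\ln\frac2\delta\right).
\label{eq:new}
\end{equation}
This is the Pauli case of Theorem~\ref{thm:main}. The estimate is accurate with
probability $1-\delta$ over all randomness, and it comes with a near-optimal
chemical potential. Theorem~\ref{thm:lower} shows that, for constant $\delta$,
Theorem~\ref{thm:main} is optimal up to a constant factor in the black-box
model. The saving has a price: each sample undergoes a Hamiltonian simulation
of polynomial length, where~\cite{LMPW} makes a single Pauli measurement.

The algorithm rests on three observations:
\begin{enumerate}
\item There is no need to learn expectation values in the thermal state. The
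expectation values in \emph{any} state define an affine upper bound on the dual
function, and this bound is nearly tight whenever the state has low energy.

\item One copy is enough to produce such a bound. We couple the copy weakly to
$c+1$ pointers for a long time. The readings then behave like the expectation
values of some state, and energy conservation keeps the reported energy low on
average.

\item A cutting-plane method needs only $O(c)$ such bounds for each bit of
accuracy. Bounds that fail to be tight can be removed at the cost of a constant
factor.
\end{enumerate}

Section~\ref{sec:setup} states the problem and the assumptions.
Section~\ref{sec:probe} describes the measurement, and Section~\ref{sec:alg}
gives the algorithm and its extension to SDPs. Section~\ref{sec:lower} contains
the lower bound, Section~\ref{sec:compare} compares our results with earlier
ones, and Section~\ref{sec:conclusion} concludes. The proofs are in the
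appendices.

\section{Minimizing energy from low-energy samples}
\label{sec:setup}

\subsection{Energy minimization problem}

Let $H,Q_1,\ldots,Q_c$ be Hermitian operators on $n$ qubits, let $d=2^n$, and
write $\langle O\rangle_\rho=\Tr[O\rho]$. For $q\in\RR^c$, we want to estimate
\begin{equation}
E\coloneqq\min_\rho\{\langle H\rangle_\rho:\langle Q_i\rangle_\rho=q_i
\text{ for all }i\in[c]\},
\end{equation}
where $\rho$ ranges over density operators. We assume that the constraints are
feasible, so that $|q_i|\le\|Q_i\|$. For a chemical potential $\mu\in\RR^c$,
define
\begin{equation}
L(\mu)\coloneqq H+\sum_{i\in[c]}\mu_i(q_iI-Q_i),\qquad
g(\mu)\coloneqq\lambda_{\min}(L(\mu)),\qquad
\rho_T(\mu)\coloneqq\frac{e^{-L(\mu)/T}}{\Tr e^{-L(\mu)/T}}.
\end{equation}
Evaluating $L(\mu)$ in an optimal state shows that $g(\mu)\le E$ for all $\mu$.

The objective maximized in~\cite{LMPW} is
$f_T(\mu)\coloneqq-T\ln\Tr e^{-L(\mu)/T}$. It satisfies
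$\sup_\mu f_T(\mu)\ge E-T\ln d$ \cite[Section~II]{LMPW}. Since $f_T(\mu)$
equals $\langle L(\mu)\rangle_{\rho_T(\mu)}$ minus $T$ times the entropy of
$\rho_T(\mu)$, we also have
\begin{equation}
\langle L(\mu)\rangle_{\rho_T(\mu)}-T\ln d\le f_T(\mu)\le g(\mu).
\label{eq:sandwich}
\end{equation}

\subsection{Setup and assumptions}

Vector norms are Euclidean unless marked otherwise, and $\ball_r$ is the closed
ball of radius $r$ about the origin of $\RR^c$. Fix $\eps,r>0$. We assume the
following.
\begin{enumerate}
\item[(A1)] We can apply controlled block encodings of $H/\alpha_0$ and of each
$Q_i/\alpha_i$, and their inverses. A block encoding of a matrix is a unitary
that has this matrix as its top-left block.

\item[(A2)] Some $\mu^\circ\in\ball_r$ satisfies $g(\mu^\circ)\ge E-\eps/4$.

\item[(A3)] For any classical input $\mu\in\ball_r$, a source supplies
independent copies of a state $\omega(\mu)$ with
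$\langle L(\mu)\rangle_{\omega(\mu)}\le g(\mu)+\eps/4$. Each copy is one
\emph{sample}.
\end{enumerate}
All three hold in the setting of~\cite{LMPW}. Pauli expansions give efficient
block encodings with $\alpha_0=\|h\|_1$ and $\alpha_i=\|a_i\|_1$~\cite{GSLW}.
The radius hypothesis of~\cite{LMPW} is that $f_T$ has a maximizer in $\ball_r$
at $T=\eps/(4\ln d)$, and by~\eqref{eq:sandwich} this maximizer can serve as
$\mu^\circ$. The same inequality gives (A3) for $\omega(\mu)=\rho_T(\mu)$.

Let $G\ge\eps/r$ be a known number such that
\begin{equation}
\|q-\langle Q\rangle_\rho\|\le G\quad\text{for every state }\rho.
\label{eq:G}
\end{equation}
The choice $G=\max\{\eps/r,\,2(\sum_i\|Q_i\|^2)^{1/2}\}$ always works. Set
\begin{equation}
\gamma\coloneqq\frac{rG}{\eps}\ge1,\qquad
W\coloneqq\eps+\alpha_0+2r\sum_{i\in[c]}\alpha_i.
\end{equation}
The notation $\widetilde O$ hides polylogarithmic factors. ``Polynomial'' means
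polynomial in $c$, $W/\eps$, the input length, the width of the block
encodings, and the logarithm of the inverse failure probability.

\section{Cutting planes from single samples}
\label{sec:probe}

\subsection{Joint measurement of non-commuting observables}

Let $O=(O_0,\ldots,O_c)$ be Hermitian operators, let $x\in\RR^{c+1}$, and let
$s,\tau>0$. Prepare $c+1$ pointers with wave function
\begin{equation}
\phi(p)=(2\pi s^2)^{-(c+1)/4}\exp\!\Big(-\frac1{4s^2}\sum\nolimits_jp_j^2\Big).
\end{equation}
Controlled on $p$, apply $U(p)\coloneqq e^{i\tau(x+p)\cdot O}$ to the system,
and then measure the pointers in the Fourier basis. For a pure input $\psi$,
the outcome $v\in\RR^{c+1}$ has density $\|F(v)\|^2$, where
\begin{equation}
F(v)\coloneqq\Big(\frac\tau{2\pi}\Big)^{(c+1)/2}
\int e^{-i\tau p\cdot v}\,\chi(p)\,dp,\qquad
\chi(p)\coloneqq\phi(p)U(p)\psi.
\label{eq:F}
\end{equation}

The apparatus is a familiar one. It is an Arthurs--Kelly joint
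measurement~\cite{AK} run in the weak, slow regime of protective
measurement~\cite{AAV}, and its circuit is that of Jordan's gradient
algorithm~\cite{Jordan}. Protective measurement is usually analyzed for an
isolated eigenstate. We need a statement that holds for every state.

\begin{lemma}
\label{lem:pointer}
Let $\zeta\coloneqq1/(2s\tau)$. For every input state $\rho$, the outcome $v$
satisfies
\begin{align}
\Ex\,e^{u\cdot v}&\le
\exp\!\big(\lambda_{\max}(u\cdot O)+\zeta^2\|u\|^2/2\big)
\quad\text{for all }u\in\RR^{c+1},\label{eq:mgf}\\
\big|\Ex[x\cdot v]-\langle x\cdot O\rangle_\rho\big|
&\le2s\sum\nolimits_j\|O_j\|.\label{eq:mean}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pointer}.
\end{proof}

By~\eqref{eq:mgf}, the outcome obeys each linear inequality that expectation
values obey, up to noise of size $\zeta$. This is a quantitative relative of
the theorem that the Wigner distribution of several observables is supported on
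their joint numerical range~\cite{SW}, and it has a similar Paley--Wiener
proof. Inequality~\eqref{eq:mean} expresses energy conservation. The two errors
$\zeta$ and $s$ can be made small together by increasing $\tau$, with no
further samples.

\subsection{Affine bounds on the dual function}

We now take $O_0=H/r$, $O_i=q_iI-Q_i$, and $x=(r,\mu)$, so that
$x\cdot O=L(\mu)$. From the outcome we keep $\tilde g=x\cdot v$ and
$y=(v_1,\ldots,v_c)$.

\begin{lemma}
\label{lem:probe}
Assume (A1) and (A3), and let $0<\eta\le1/100$. There is a procedure
$\mathtt{probe}(\mu)$, for $\mu\in\ball_r$, that consumes one sample and
returns $(\tilde g,y)\in\RR\times\RR^c$ with the following properties.
\begin{enumerate}
\item[(i)] For each fixed $\nu\in\ball_r$, with probability at least $1-3\eta$,
\begin{equation}
g(\nu)\le\tilde g+y\cdot(\nu-\mu)+\eps/8\quad\text{and}\quad\|y\|\le4G.
\label{eq:valid}
\end{equation}
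\item[(ii)] With probability greater than $1/3$, $\tilde g\le g(\mu)+\eps/2$.
\end{enumerate}
The procedure uses each block encoding $\widetilde O(\sqrt c\,W^2/\eps^2)$
times, together with polynomially many other gates on qubits.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:probe}.
\end{proof}

The vector $y$ need not be close to the thermal gradient
$q-\langle Q\rangle_{\rho_T(\mu)}$. Two calls at the same $\mu$ may return very
different vectors, each of which gives a valid bound. This is why the lower
bound of~\cite{CG26} does not apply.

\section{Hybrid quantum--classical algorithm}
\label{sec:alg}

\subsection{Approach}

We choose the chemical potentials by the inscribed-ellipsoid method of Tarasov,
Khachiyan, and Erlikh~\cite{TKE}, with a quadratic term added to its potential.
We claim no novelty for the resulting classical iteration count;
see~\cite{NY,AllDim} for the oracle complexity of convex optimization. We prove
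the form that we need, which makes no assumption on the vectors supplied.

\begin{lemma}
\label{lem:cut}
Let $w>0$ and $N_0\coloneqq1+\lfloor5c\ln(1+r^2/(cw^2))\rfloor$. There is a
deterministic polynomial-time rule
$\mu_j=\mathtt{next}(y_1,\ldots,y_{j-1})\in\ball_r$ such that, for all
$y_1,\ldots,y_{N_0}\in\RR^c$ and every $\nu\in\ball_r$, some $j\le N_0$
satisfies
\begin{equation}
y_j\cdot(\nu-\mu_j)\le3w\|y_j\|.
\label{eq:cut}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cut}.
\end{proof}

Set $w\coloneqq\eps/(96G)$. If we alternate $\mathtt{next}$ and
$\mathtt{probe}$ for $N_0$ steps, then~\eqref{eq:valid} and~\eqref{eq:cut} force
the largest reported value to be at least $E-\eps/2$. It could be much too
large, however, because property (ii) holds only with constant probability.
Repeating every probe would cost a factor $\ln(N_0/\delta)$. We avoid this by
checking and backtracking, in the spirit of noisy search~\cite{FRPU}. After each
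block of $2^k$ steps we retest only the largest value in the block, and we redo
the block if that value is atypically high.

Let $K\ge1$ be the least integer with $2^K\ge N_0$. Define
\begin{equation}
\theta_k\coloneqq\frac14-\frac1{4(k+2)},\quad t_k\coloneqq2^{-k-5}
\quad(0\le k<K),\qquad
\theta_K\coloneqq\frac13,\quad t_K\coloneqq2^{-K-5}\delta,
\end{equation}
and
\begin{equation}
n_0\coloneqq21,\quad
n_k\coloneqq\left\lceil\frac{2\ln(1/t_k)}{(\theta_k-\theta_{k-1})^2}\right\rceil
\ (1\le k\le K),\qquad
\overline N\coloneqq2^{K+1}\sum_{k=0}^K2^{-k}n_k,\qquad
\eta\coloneqq\frac{\delta}{6\overline N}.
\label{eq:params}
\end{equation}

\begin{alg}
\label{alg:main}
Maintain a list of records $(\mu,\tilde g,y)$, initially empty. The procedure
$\mathtt{build}(k)$ appends $2^k$ records to the list and returns one of them
with the largest $\tilde g$.

\smallskip\noindent$\mathtt{build}(0)$: Apply $\mathtt{next}$ to the vectors
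$y$ on the list to obtain $\mu$. Call $\mathtt{probe}(\mu)$ $n_0$ times. Append
and return the record with the smallest $\tilde g$.

\smallskip\noindent$\mathtt{build}(k)$, for $k\ge1$:
\begin{enumerate}
\item Call $\mathtt{build}(k-1)$ twice in succession. Of the two returned
records, let $(\mu,\tilde g,y)$ be the one with the larger $\tilde g$.
\item Call $\mathtt{probe}(\mu)$ $n_k$ times. If the fraction of these calls
reporting a value strictly below $\tilde g$ is at most
$(\theta_{k-1}+\theta_k)/2$, return $(\mu,\tilde g,y)$.
\item Otherwise delete the last $2^k$ records and go to step 1.
\end{enumerate}
Run $\mathtt{build}(K)$, and output the first two entries of the returned
record as $(\hat\mu,\hat E)$.
\end{alg}

\subsection{Convergence and sample complexity}

\begin{theorem}
\label{thm:main}
Assume (A1)--(A3), and let $\delta\in(0,1)$. With probability at least
$1-\delta$, the output of Algorithm~\ref{alg:main} satisfies
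\begin{equation}
|\hat E-E|\le\eps\quad\text{and}\quad g(\hat\mu)\ge E-\eps.
\end{equation}
The expected number of samples is
\begin{equation}
O\!\left(c\ln\!\Big(1+\frac{\gamma^2}{c}\Big)+\ln\frac1\delta\right),
\qquad\gamma=\frac{rG}\eps.
\label{eq:main}
\end{equation}
The samples are processed one at a time. Each requires
$\widetilde O(\sqrt c\,W^2/\eps^2)$ uses of each block encoding and polynomial
additional time. An estimate with $|\hat E-E|\le\eps$ can also be obtained,
with probability at least $1-\delta$, from a fixed budget of
$O(c\ln(1+\gamma^2/c)\ln(2/\delta))$ samples.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The first term of~\eqref{eq:main} never exceeds $\gamma^2$, however many charges
there are. Once $\gamma^2>c$, each further bit of accuracy costs only $O(c)$
samples. Taking $G=\max\{\eps/r,\,2(\sum_i\|a_i\|_1^2)^{1/2}\}$
gives~\eqref{eq:new}.

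\subsection{Extension to semi-definite optimization}

Consider a feasible SDP with block-encoded data and trace bound $R$:
\begin{equation}
\mathrm{OPT}\coloneqq\min_{X\ge0}
\{\Tr[CX]:\Tr[X]\le R,\ \Tr[A_iX]=b_i\text{ for all }i\in[c]\}.
\end{equation}
We use the reduction of~\cite{BKLLSW,LMPW}. Put
$H=C\otimes|0\rangle\langle0|$, $Q_i=A_i\otimes|0\rangle\langle0|$, and
$q_i=b_i/R$. The $|0\rangle\langle0|$ blocks of density operators are exactly
the matrices $X/R$ with $X\ge0$ and $\Tr[X]\le R$. Hence $\mathrm{OPT}=RE$.

\begin{corollary}
\label{cor:sdp}
Suppose that $\|A_i\|\le1$ for all $i$, that $\beta\coloneqq rR/\eps\ge1$, and
that (A1)--(A3) hold for the reduced problem at accuracy $\eps/R$. Then
$\mathrm{OPT}$ can be estimated to accuracy $\eps$, with probability at least
$1-\delta$ and in expected polynomial time, from
\begin{equation}
O\big(c\ln(2\beta)+\ln(1/\delta)\big)
\end{equation}
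samples in expectation. If moreover $\|\mu^\circ\|_1\le r$, then
\begin{equation}
O\big(\min\{c\ln(2\beta),\ \beta^2\ln(2c)\}+\ln(1/\delta)\big)
\end{equation}
samples suffice in expectation.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\section{Optimality of the sample complexity}
\label{sec:lower}

An algorithm with a description of the input and unlimited time needs no
samples, so a lower bound must limit some other resource. As in~\cite{CG26}, we
limit the number of queries to the input. A query is a use of one of the
unitaries in (A1).

\begin{theorem}
\label{thm:lower}
There are universal constants $\kappa_1,\kappa_2>0$ for which the following
holds. Let $c,J\ge1$ be integers, let $r,G,\eps>0$ satisfy
$\gamma=rG/\eps\ge96$, and let $n\ge\kappa_1\ln(\gamma)\ln(c\gamma J)$. There
is a family of feasible $n$-qubit instances, with diagonal $H$ and $Q_i$,
$\alpha_0=rG$, and $\alpha_i=G$, that satisfy~\eqref{eq:G} and the radius
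hypothesis of~\cite{LMPW} and have the following property.

Suppose that a quantum algorithm may request copies of $\rho_T(\mu)$ for any
adaptively chosen classical $\mu\in\RR^c$ and $T>0$. Suppose also that, on every
instance of the family, it makes at most $J$ queries in expectation and
estimates $E$ to accuracy $\eps$ with probability at least $2/3$. Then on some
instance its expected number of samples is at least
\begin{equation}
\kappa_2\,c\ln\!\Big(1+\frac{\gamma^2}c\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For fixed $c$ and $\gamma$, the theorem allows a number of queries that is
exponential in $n$. On these instances Algorithm~\ref{alg:main} makes a number
of queries that is polynomial in $c$ and $\gamma$ and independent of $n$. At
constant failure probability, the black-box sample complexity is therefore
$\Theta(c\ln(1+\gamma^2/c))$. Since the hard instances are diagonal,
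non-commuting charges cost no more samples in the worst case than commuting
ones.

The proof starts from the nested piecewise-linear functions used in lower
bounds for convex optimization~\cite{NY,BGP}. As in~\cite{CG26}, the
informative basis states are made too rare to find by search~\cite{BBBV}. We
also give the finer pieces much smaller degeneracies, so that no choice of
temperature reveals them early.

\section{Comparison to earlier methods}
\label{sec:compare}

To put the bounds on one scale, take $\alpha_0,\ldots,\alpha_c\le1$ and
constant $\delta$ and $\eps\le1\le r$, where $r$ bounds the $\ell_1$ norm of
the optimal chemical potential. The sample complexities are then as follows.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Stochastic gradient ascent~\cite{LMPW} & $O(c^2r^2\eps^{-4}\ln d)$\\
Matrix multiplicative weights~\cite{AG19} & $\widetilde O(r^4\eps^{-4}\ln d)$\\
Corollary~\ref{cor:sdp} &
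$O(\min\{c\ln(2r/\eps),\ r^2\eps^{-2}\ln(2c)\})$\\
\hline
\end{tabular}
\end{center}
Neither of the first two bounds dominates the other, and the third improves on
both. The solver of~\cite{AG19} remains the quantum benchmark in the recent
work~\cite{BDGV}, which develops classical stochastic solvers. Those two papers
optimize total running time, including the dependence on $c$, and we do not
claim to improve their running times.

Known tools already reduce the exponent four to two. Chen and Gily\'en estimate
$c$ bounded thermal expectation values to accuracy $\xi$ from
$O(\xi^{-2}\ln(2c))$ samples, using Hamiltonian simulation as we
do~\cite{CG26}. Supplying these estimates, with $\xi$ of order $\eps/r$, to a
cutting-plane method uses $\widetilde O(cr^2/\eps^2)$ samples. By their lower
bound, a general-purpose estimator of the thermal gradient cannot remove the
factor $\eps^{-2}$.

One copy is known to suffice for measuring observables in a unique gapped
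ground state, at a cost that grows with the inverse gap~\cite{Farhi,CK,WY}. A
gap cannot be assumed here. If the optimal chemical potential has a unique
ground state, then complementary slackness forces the optimal $\rho$ to be
pure, which fails for many SDPs. Lemma~\ref{lem:probe} needs no gap because it
does not try to preserve the state. The idea of preserving only the quality of
a state also underlies quantum state repair in cryptography~\cite{CMSZ}.

Jordan's algorithm has been applied to convex optimization~\cite{AGGW,CCLW} and
to SDPs~\cite{Augustino}. Those methods evaluate the objective in superposition.
In our setting, this would mean computing ground energies coherently over many
values of $\mu$. We use one mixed state prepared at one classical value of
$\mu$, with no access to a preparation circuit or its inverse.

\section{Conclusion}
\label{sec:conclusion}

\subsection{Summary}

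One low-energy sample and a polynomial amount of Hamiltonian simulation yield a
cutting plane for the dual of the energy minimization problem. This lowers the
sample complexity from polynomial to logarithmic in $r/\eps$ and removes its
dependence on $d$ and $H$. At constant failure probability the resulting bound
is optimal in the black-box model.

\subsection{Discussion}

Assumption (A3) concerns only the mean energy, so the samples need not be
thermal. The output of any variational or dissipative method that reaches this
energy can be used. Imperfect thermal preparation is covered as well. Since
$\|L(\mu)\|\le W$ on $\ball_r$, any state within $\eps/(8W)$ of $\rho_T(\mu)$ in
trace norm, at $T=\eps/(8\ln d)$, satisfies (A3).

The running time is still polynomial in $1/\eps$, and the measurement circuits
are deep. The method is thus suited to fault-tolerant machines on which cooling
is much more expensive than time evolution.

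\subsection{Future directions}

We have not optimized the evolution time, and the best trade-off between
evolution time and samples is open. We also do not know whether the term
$\ln(1/\delta)$ in~\eqref{eq:main} can remain additive under a fixed sample
budget. Finally, our algorithm returns the optimal value and a dual solution.
It would be useful to know whether equally few samples suffice to prepare a
near-optimal state that nearly satisfies the constraints.

\appendix

\section{Proof of Lemma~\ref{lem:pointer}}
\label{app:pointer}

By linearity, it suffices to treat a pure input $\psi$.

\emph{Exponential moments.} For Hermitian $X$ and $Y$, the vector
$\psi_t=e^{t(iX+Y)}\psi$ satisfies
$\frac d{dt}\|\psi_t\|^2=2\langle\psi_t,Y\psi_t\rangle$. Hence
$\|e^{iX+Y}\|\le e^{\lambda_{\max}(Y)}$. The function $\chi$ in~\eqref{eq:F} is
entire, and so for real $p$ and $a$,
\begin{equation}
\|\chi(p+ia)\|\le\phi(p)
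\exp\!\Big(\frac{\|a\|^2}{4s^2}+\lambda_{\max}(-\tau a\cdot O)\Big).
\label{eq:strip}
\end{equation}
This Gaussian decay permits the contour shift $p\to p+ia$ in~\eqref{eq:F}. The
shift shows that $e^{-\tau a\cdot v}F(v)$ is the Fourier transform of
$\chi(\cdot+ia)$. Take $a=-u/(2\tau)$. By Plancherel's theorem
and~\eqref{eq:strip},
\begin{equation}
\Ex\,e^{u\cdot v}=\int\|\chi(p+ia)\|^2\,dp
\le\exp\!\Big(\frac{\|u\|^2}{8s^2\tau^2}+\lambda_{\max}(u\cdot O)\Big),
\end{equation}
which is~\eqref{eq:mgf}.

\emph{Mean.} Multiplying $F$ by $v_j$ corresponds to applying
$-(i/\tau)\partial_j$ to $\chi$. Write $M_p=(x+p)\cdot O$. Duhamel's formula
gives
\begin{equation}
U(p)^\dagger\,(x\cdot\nabla)U(p)
=i\int_0^\tau e^{-itM_p}(x\cdot O)e^{itM_p}\,dt.
\end{equation}
Since $\int\phi\,\partial_j\phi\,dp=0$, it follows that
\begin{equation}
\Ex[x\cdot v]=\int\phi(p)^2\,\frac1\tau\int_0^\tau
\langle\psi,e^{-itM_p}(x\cdot O)e^{itM_p}\psi\rangle\,dt\,dp.
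\end{equation}
Now $x\cdot O=M_p-p\cdot O$, and the conjugation leaves $M_p$ fixed. It
therefore changes $x\cdot O$ by at most
$2\|p\cdot O\|\le2\sum_j|p_j|\|O_j\|$ in norm. Finally,
$\int\phi(p)^2|p_j|\,dp\le s$, which proves~\eqref{eq:mean}.\qed

\section{Proof of Lemma~\ref{lem:probe}}
\label{app:probe}

Set
\begin{equation}
\Gamma\coloneqq2c+\ln\frac1\eta,\qquad
s\coloneqq\frac{r\eps}{64W},\qquad
\zeta\coloneqq\frac{\eps}{40r\sqrt\Gamma},\qquad
\tau=\frac1{2s\zeta}=\frac{1280\,W\sqrt\Gamma}{\eps^2}.
\end{equation}
Note that $\Gamma>6$ and $\sum_j\|O_j\|\le W/r$.

\subsection{The ideal measurement}

Chernoff's method applied to~\eqref{eq:mgf} gives, for $u\ne0$ and $t\ge0$,
\begin{equation}
\Pr[u\cdot v\ge\lambda_{\max}(u\cdot O)+t]
\le\exp\!\Big(-\frac{t^2}{2\zeta^2\|u\|^2}\Big).
\label{eq:tail}
\end{equation}
For $\nu\in\ball_r$, take $u=-(r,\nu)$. Then $\|u\|^2\le2r^2$,
$\lambda_{\max}(u\cdot O)=-g(\nu)$, and
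$-u\cdot v=\tilde g+y\cdot(\nu-\mu)$. Thus
\begin{equation}
\Pr[\tilde g+y\cdot(\nu-\mu)\le g(\nu)-t]\le e^{-400\Gamma t^2/\eps^2}.
\label{eq:lowtail}
\end{equation}
At $t=\eps/10$, the right-hand side is at most $\eta$.

Next, take a $1/2$-net of the unit sphere of $\RR^c$ with at most $5^c$ points.
For a point $\hat u$ of the net, apply~\eqref{eq:tail} with $u=(0,\hat u)$ and
$t=G/2$. By~\eqref{eq:G}, $\lambda_{\max}(u\cdot O)\le G$, and so
\begin{equation}
\Pr[\hat u\cdot y\ge3G/2]\le e^{-200\gamma^2\Gamma}\le5^{-c}\eta.
\label{eq:net}
\end{equation}
Since $\|y\|\le2\max_{\hat u}\hat u\cdot y$, we have $\|y\|\le3G$ except with
probability $\eta$.

By~\eqref{eq:mean} and (A3), $\Ex[\tilde g-g(\mu)]\le\eps/4+\eps/32$.
Integrating~\eqref{eq:lowtail} at $\nu=\mu$ bounds the expected negative part
of $\tilde g-g(\mu)$ by $\sqrt\pi\,\eps/(40\sqrt\Gamma)\le\eps/32$. Its expected
positive part is therefore at most $5\eps/16$. Markov's inequality gives
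\begin{equation}
\Pr[\tilde g\le g(\mu)+0.49\eps]>0.36.
\end{equation}

Below we construct a circuit whose output $v'$ can be coupled with $v$ so that
$\|v'-v\|\le\eps/(200r)$ except with probability $\eta$. Such an error changes
$(r,\nu)\cdot v$ by less than $\eps/100$ for all $\nu\in\ball_r$, and it changes
$\|y\|$ by at most $G/200$. Properties (i) and (ii) follow, because
$1/10+1/100<1/8$ and $0.36-\eta>1/3$.

\subsection{Implementation on qubits}

Let $V\coloneqq2W/r$. By~\eqref{eq:tail} and $W\ge\eps$, the ideal outcome lies
outside $[-V,V)^{c+1}$ with probability at most
$2(c+1)e^{-800\Gamma}\le\eta/4$.

Set $\Delta\coloneqq\pi/(\tau V)$, and let $D$ be the least power of two such
that
\begin{equation}
b\coloneqq D\Delta/2\ge s\sqrt{2\ln(32(c+1)/\eta^2)}.
\end{equation}
Since $s/\Delta=40W\sqrt\Gamma/(\pi\eps)\ge1$, we have $b=\widetilde O(s)$ and
$D=\widetilde O(\sqrt c\,W/\eps)$. Let $\bar\phi$ be the normalized restriction
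of $\phi$ to $[-b,b)^{c+1}$, and put $\bar\chi(p)=\bar\phi(p)U(p)\psi$. The
discarded mass is at most $\eta^2/16$. Replacing $\phi$ by $\bar\phi$ therefore
changes the law of $v$ by at most $\eta/4$ in total variation.

Let $\mathcal J=\{-D/2,\ldots,D/2-1\}^{c+1}$. The circuit proceeds as follows.
\begin{enumerate}
\item Draw $o\in[0,\Delta)^{c+1}$ with density
$\sum_{j\in\mathcal J}\bar\phi(o+\Delta j)^2$. Draw $z$ uniformly from
$[0,2V/D)^{c+1}$.
\item Prepare the pointer state proportional to
$\sum_{j\in\mathcal J}e^{-i\tau\Delta j\cdot z}\bar\phi(o+\Delta j)|j\rangle$.
\item Controlled on $j$, apply $U(o+\Delta j)$ to the sample.
\item Apply the Fourier transform with kernel $e^{-2\pi i\,j\cdot m/D}$, measure
$m\in\mathcal J$, and output $v'=z+2Vm/D$.
\end{enumerate}
Because $\tau\Delta=\pi/V$, the output has density
\begin{equation}
(2V)^{-(c+1)}\int_{[0,\Delta)^{c+1}}
\Big\|\sum_{j\in\mathcal J}e^{-i\tau\Delta j\cdot v'}
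\bar\chi(o+\Delta j)\Big\|^2do
\qquad\text{on }[-V,V)^{c+1}.
\end{equation}
For each $l\in\mathbb Z^{c+1}$, orthogonality of the exponentials gives
\begin{equation}
\Ex\,e^{i\pi l\cdot v'/V}
=\int\langle\bar\chi(p),\bar\chi(p+\Delta l)\rangle\,dp.
\end{equation}
By Plancherel's theorem, the continuous measurement with pointer state
$\bar\phi$ has the same Fourier coefficients. So $v'$ is distributed exactly as
the outcome of that measurement reduced modulo $2V$. The laws of $v'$ and the
ideal $v$ are thus within $\eta/2$ in total variation.

It remains to count gates. The state in step 2 is a product of $c+1$ states of
dimension $D$, so it takes polynomially many gates. Step 3 is $e^{i\tau X}$ for
$X=\sum_{i=0}^c\hat x_i\otimes O_i$, where $\hat x_i$ is diagonal with entries
$x_i+o_i+\Delta j_i$. These entries have magnitude at most $r+b$. Products and
linear combinations of block encodings~\cite{GSLW} give a block encoding of
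$X/\Lambda$ with $\Lambda\le(r+b)W/r=\widetilde O(W)$, using each input unitary
once. Given such a block encoding, $e^{i\tau X}$ can be implemented to error
$\xi$ with $O(\Lambda\tau+\ln(1/\xi))$ calls to it and its
inverse~\cite{LC,GSLW}. This is $\widetilde O(\sqrt c\,W^2/\eps^2)$ calls.

Finally, we use enough bits for $o$, $z$, and the gates, and a small enough
$\xi$, that the law of $m$ given $(o,z)$ changes by at most $\eta/2$ and the
output is rounded by at most $\eps/(200r)$. Logarithmically many bits suffice.
This gives the required coupling.\qed

\section{Proof of Lemma~\ref{lem:cut}}
\label{app:cut}

\emph{The rule.} Let $\sigma^2\coloneqq w^2+r^2/c$. For $m\in\RR^c$ and a
positive definite matrix $\Sigma$, write
$\mathcal E(m,\Sigma)\coloneqq m+\Sigma^{1/2}\ball_1$ and
\begin{equation}
\Psi(m,\Sigma)\coloneqq\frac{\|m\|^2+\Tr\Sigma}{\sigma^2}
-\ln\det\frac\Sigma{\sigma^2}-c\ \ge0.
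\end{equation}
For a convex set $P$, let $\Phi(P)$ be the infimum of $\Psi$ over the ellipsoids
contained in $P$.

Start with $P_0=\RR^c$. At step $j$, find
$\mathcal E(m_j,\Sigma_j)\subseteq P_{j-1}$ with
$\Psi(m_j,\Sigma_j)\le\Phi(P_{j-1})+1/30$. Output a rational point
$\mu_j\in\ball_r$ within distance $w$ of the projection of $m_j$ onto
$\ball_r$. After receiving $y_j$, set
\begin{equation}
u_j\coloneqq\begin{cases}y_j&\text{if }\|m_j\|\le r+w,\\
-m_j&\text{otherwise,}\end{cases}
\qquad
P_j\coloneqq P_{j-1}\cap\{\xi:u_j\cdot(\xi-m_j)\ge0\}.
\end{equation}

\emph{An upper bound on the potential.} Suppose that some $\nu\in\ball_r$
violates~\eqref{eq:cut} for every $j\le N_0$. Then every $u_j$ is nonzero. We
claim that $u_j\cdot(\nu-m_j)\ge w\|u_j\|$. In the first case this follows from
$\|m_j-\mu_j\|\le2w$. In the second case it follows from
$-m_j\cdot(\nu-m_j)\ge\|m_j\|(\|m_j\|-r)$. Every $P_j$ therefore contains
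$\mathcal E(\nu,w^2I)$, and
\begin{equation}
\Phi(P_{N_0})\le\Psi(\nu,w^2I)\le c\ln\!\Big(1+\frac{r^2}{cw^2}\Big)
<\frac{N_0}5.
\label{eq:potential}
\end{equation}
We obtain a contradiction by showing that $\Phi(P_j)\ge\Phi(P_{j-1})+1/5$.

\emph{Progress in one step.} Write $(m,\Sigma)=(m_j,\Sigma_j)$, and take any
$\mathcal E(m',\Sigma')\subseteq P_j$. Put
\begin{equation}
B=\Sigma^{1/2},\qquad S=(B^{-1}\Sigma'B^{-1})^{1/2},\qquad z=B^{-1}(m'-m).
\end{equation}
The map $\xi\mapsto B^{-1}(\xi-m)$ sends the two ellipsoids to $\ball_1$ and
$z+S\ball_1$. The point $m$ lies on the cutting hyperplane, so it is not
interior to $\mathcal E(m',\Sigma')$. Hence $\|S^{-1}z\|\ge1$.

We construct a matrix $Y$ such that $\mathcal E(z/2,Y)$ lies in the convex hull
of $\ball_1$ and $z+S\ball_1$, and
\begin{equation}
Y\le\frac{I+S^2}2+\frac{zz^\tp}4,\qquad\det Y\ge\frac98\det S.
\label{eq:Y}
\end{equation}

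If $\lambda_{\min}(S)<1/2$, take $Y=(I+S)^2/4$. Each point of
$\mathcal E(z/2,Y)$ is the midpoint of $\xi$ and $z+S\xi$ for some
$\xi\in\ball_1$. The first inequality in~\eqref{eq:Y} follows from
$(I-S)^2\ge0$. The second holds because $(1+\lambda)^2/(4\lambda)$ is at least
$1$ for all $\lambda>0$, and at least $9/8$ for $\lambda<1/2$.

Otherwise, take $Y=S+zz^\tp/4$. The first inequality again follows from
$(I-S)^2\ge0$. The second follows from
\begin{equation}
\frac{\det Y}{\det S}=1+\frac{z^\tp S^{-1}z}4
\ge1+\frac{\lambda_{\min}(S)\|S^{-1}z\|^2}4\ge\frac98.
\end{equation}
For the containment, fix a direction $u$. Put $a=\|u\|$, $a'=\|Su\|$,
$t=u\cdot z/2$, and $t'=t-(a-a')/2$. Measured from $z/2$, the support function
of the convex hull in direction $u$ is $\max\{a-t,\,a'+t\}=(a+a')/2+|t'|$. That
of $\mathcal E(z/2,Y)$ is $(u^\tp Yu)^{1/2}$. The containment follows from
\begin{equation}
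u^\tp Yu\le aa'+t^2=\frac{(a+a')^2}4+(a-a')t'+t'^2
\le\Big(\frac{a+a'}2+|t'|\Big)^2.
\end{equation}

Mapping back gives an ellipsoid in $P_{j-1}$ with $m''=(m+m')/2$ and
$\Sigma''=BYB$. By~\eqref{eq:Y} and the parallelogram law,
\begin{equation}
\|m''\|^2+\Tr\Sigma''\le
\frac{\|m\|^2+\Tr\Sigma+\|m'\|^2+\Tr\Sigma'}2,\qquad
\det\Sigma''\ge\frac98\sqrt{\det\Sigma\,\det\Sigma'}.
\end{equation}
Consequently,
\begin{equation}
\Phi(P_{j-1})\le\Psi(m'',\Sigma'')\le
\frac{\Phi(P_{j-1})+1/30+\Psi(m',\Sigma')}2-\ln\frac98.
\end{equation}
Since $2\ln(9/8)-1/30>1/5$, we get $\Psi(m',\Sigma')\ge\Phi(P_{j-1})+1/5$, as
required.

\emph{Running time.} In the variables $(m,B)$ with $B=\Sigma^{1/2}$, the
function $\Psi$ is convex. Containment in $P_{j-1}$ is expressed by the convex
constraints $\|Bu_i\|\le u_i\cdot(m-m_i)$ for $i<j$. Suppose that some
$\nu\in\ball_r$ violates~\eqref{eq:cut} at all earlier steps. Then the feasible
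set contains a ball of radius $w/4$ about $(\nu,wI/2)$. As
in~\eqref{eq:potential}, the optimal value is less than $N_0$. We may therefore
restrict to $\|m\|\le\sigma e^{O(N_0)}$ and to eigenvalues of $B/\sigma$ between
$e^{-O(N_0)}$ and $e^{O(N_0)}$. With these inner and outer radii, the ellipsoid
method finds a feasible point within $1/30$ of the optimum in polynomial
time~\cite{GLS}. The number of bits that this point needs does not grow
with~$j$.

If the solver returns no point within its time bound, then every
$\nu\in\ball_r$ already satisfies~\eqref{eq:cut} at an earlier step. From then
on, and also for $j>N_0$, the rule outputs $0$.\qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sdp}}
\label{app:main}

\subsection{Analysis of the checks}

Define the \emph{rank} of a record $(\mu,\tilde g,y)$ as the probability that a
fresh call to $\mathtt{probe}(\mu)$ reports a value strictly below $\tilde g$.
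We show by induction that, for any initial list,
\begin{equation}
\Pr[\mathtt{build}(k)\text{ returns a record of rank greater than }\theta_k]
\le2t_k.
\label{eq:rank}
\end{equation}

With probability at least $1/8$, a call to $\mathtt{probe}$ reports a value at
most the lower $1/8$-quantile of its own distribution. Such a value has rank at
most $1/8=\theta_0$. So for $k=0$ the probability in~\eqref{eq:rank} is at most
$(7/8)^{21}<1/16=2t_0$.

Let $k\ge1$, and call one pass through steps 1 and 2 an \emph{attempt}. A
rejected attempt restores the list, so the attempts are independent and
identically distributed. By Hoeffding's inequality and the choice of $n_k$,
step 2 rejects a record of rank at most $\theta_{k-1}$ with probability at most
$t_k$. It also accepts a record of rank greater than $\theta_k$ with probability
at most $t_k$. By the induction hypothesis, an attempt is thus rejected with
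probability at most
\begin{equation}
4t_{k-1}+t_k\le p_k\coloneqq9\cdot2^{-k-5}<\tfrac12.
\end{equation}
The probability in~\eqref{eq:rank} is then at most $t_k/(1-p_k)\le2t_k$.

\subsection{Number of samples}

Let $C_k$ be the supremum, over initial lists, of the expected number of calls
to $\mathtt{probe}$ made by $\mathtt{build}(k)$. Then $C_0=n_0$ and
\begin{equation}
C_k\le\frac{2C_{k-1}+n_k}{1-p_k}.
\end{equation}
Since $\prod_{k\ge1}(1-p_k)\ge1-9/32>1/2$, this gives $C_K\le\overline N$, with
$\overline N$ as in~\eqref{eq:params}.

For $1\le k<K$ we have $\theta_k-\theta_{k-1}=1/(4(k+1)(k+2))$, so that
$n_k=O(k^5)$. Also $\theta_K-\theta_{K-1}\ge1/12$, so that
$n_K=O(K+\ln(1/\delta))$. Hence $\overline N=O(N_0+\ln(1/\delta))$. Finally,
$r/w=96\gamma$ and $c\ln(1+\gamma^2/c)\ge\ln2$, which give
$N_0=O(c\ln(1+\gamma^2/c))$. This proves~\eqref{eq:main}. The cost per sample
comes from Lemmas~\ref{lem:probe} and~\ref{lem:cut}.

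\subsection{Correctness}

Given the past, each call to $\mathtt{probe}$ violates~\eqref{eq:valid} at
$\nu=\mu^\circ$ with probability at most $3\eta$. The expected number of
violations is therefore at most $3\eta\overline N=\delta/2$.
By~\eqref{eq:rank}, the output record has rank greater than $1/3$ with
probability at most $2t_K\le\delta/2$. Assume that neither failure occurs.

If $\hat E>g(\hat\mu)+\eps/2$, then Lemma~\ref{lem:probe}(ii) would give the
output record a rank greater than $1/3$. Thus
\begin{equation}
\hat E\le g(\hat\mu)+\eps/2\le E+\eps/2.
\label{eq:up}
\end{equation}
Records are deleted only from the end of the list. The final list
$(\mu_j,\tilde g_j,y_j)_{j\le2^K}$ therefore satisfies
$\mu_j=\mathtt{next}(y_1,\ldots,y_{j-1})$. By Lemma~\ref{lem:cut}, some $j$ has
$y_j\cdot(\mu^\circ-\mu_j)\le12wG=\eps/8$. For this $j$, \eqref{eq:valid} and
(A2) give
\begin{equation}
\hat E\ge\tilde g_j\ge g(\mu^\circ)-\eps/4\ge E-\eps/2.
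\label{eq:down}
\end{equation}
Together, \eqref{eq:up} and~\eqref{eq:down} yield $|\hat E-E|\le\eps/2$ and
$g(\hat\mu)\ge E-\eps$.

For a fixed budget, run the algorithm with failure probability $1/10$, and stop
it with an arbitrary output after $10\overline N$ samples. By Markov's
inequality, such a run succeeds with probability at least $4/5$. The median of
$O(\ln(2/\delta))$ independent runs is accurate with probability at least
$1-\delta$. This proves Theorem~\ref{thm:main}.\qed

\subsection{Semi-definite programs}

Apply Theorem~\ref{thm:main} at accuracy $\eps/R$ with $G=2\sqrt c$. Then
$\gamma^2/c=4\beta^2$, which gives the first claim of Corollary~\ref{cor:sdp}.

For the second claim, we run the same algorithm with $G=2$ and
$w=\eps/(192R)$, and we measure $y$ in the $\ell_\infty$ norm. Two ingredients
change. First, we use the $2c$ signed coordinate vectors in place of the net
in~\eqref{eq:net}. Since $\|q_iI-Q_i\|\le2$, Lemma~\ref{lem:probe} then holds
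with $\|y\|_\infty\le4G$.

Second, we let $\mathtt{next}$ be the exponentially weighted average of the
$2c$ vertices of the $\ell_1$ ball of radius $r$. At step $j$, a vertex $\xi$
gains $\xi\cdot y_j/\|y_j\|_\infty\in[-r,r]$, with gain zero if $y_j=0$. The
standard regret bound~\cite[Theorem~2.2]{CBL} states that
\begin{equation}
\sum_{j\le N_0}\frac{y_j\cdot(\nu-\mu_j)}{\|y_j\|_\infty}
\le r\sqrt{2N_0\ln(2c)}\qquad\text{whenever }\|\nu\|_1\le r.
\end{equation}
With $N_0=\lceil(r/w)^2\ln(2c)\rceil$, some $j$ therefore has
$y_j\cdot(\nu-\mu_j)\le3w\|y_j\|_\infty$. This remains true if each $\mu_j$ is
rounded by at most $w$ in the $\ell_1$ norm. The rest of the proof is unchanged,
and now $N_0=O(\beta^2\ln(2c))$. Choosing the cheaper of the two rules proves
the corollary.\qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\subsection{The instances}

By rescaling the charges, we may assume that $G=1$. Set $q=0$ and
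\begin{equation}
c'\coloneqq\min\{c,\lfloor(\gamma/96)^2\rfloor\},\qquad
\varrho\coloneqq\frac r{\sqrt{c'}},\qquad
k\coloneqq\Big\lfloor\log_{16}\frac{\varrho}{6\eps}\Big\rfloor\ge1,\qquad
B\coloneqq c'k.
\end{equation}
If $c'<c$, then $B=\Omega(\gamma^2)$. If $c'=c$, then $\gamma/\sqrt c\ge96$ and
$k=\Omega(\ln(1+\gamma^2/c))$. In both cases $B=\Omega(c\ln(1+\gamma^2/c))$. We
show that more than $B/1250$ samples are needed.

All operators will be diagonal. We specify them by giving each basis state $x$
an affine \emph{score} $\ell_x(\mu)=-\langle x|L(\mu)|x\rangle$. Then
$g(\mu)=-\max_x\ell_x(\mu)$, and a thermal sample is a basis state drawn with
probability proportional to $e^{\ell_x(\mu)/T}$.

Let $M$ be the least power of two with $M\ge10^4(50J+B)^2$. For a string $u$ of
signs, put $m_u\coloneqq-\varrho\sum_{l\le|u|}u_l4^{-l}$. We use three kinds of
\emph{labels}, each with a score and a multiplicity.
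\begin{itemize}
\item For each $i\in[c]$ there are two \emph{walls}, with scores
$\pm\mu_i-\varrho/3$ and multiplicity one.
\item For $i\in[c']$, $j\in[k]$, $u\in\{\pm1\}^{j-1}$, and $z\in\{\pm1\}$, there
is a \emph{tree label} $(i,uz)$. It has multiplicity $M^{k+1-j}$ and score
\begin{equation}
4^{-j}z(\mu_i-m_u)+\tfrac12\varrho\,16^{-j}.
\end{equation}
\item There is one label $\star$, with score $3\eps$ and multiplicity one.
\end{itemize}

An instance is determined by strings $z^{(1)},\ldots,z^{(c')}\in\{\pm1\}^k$, a bit
$b\in\{0,1\}$, and a key $s_\lambda\in[M]$ for each label $\lambda$. We draw all
of these uniformly and independently. Call a label \emph{active} if it is a
wall, or a tree label $(i,u)$ with $u$ a prefix of $z^{(i)}$, or $\star$ when
$b=1$.

Basis states are triples $(\lambda,s,\iota)$ with $s\in[M]$ and
$\iota\in[M^k]$. The first register holds a label, and we pad it with unused
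values to reach $n$ qubits. There are at most $c\,2^{k+2}$ labels, so
$O(\ln(\gamma)\ln(c\gamma J))$ qubits suffice. For each active $\lambda$, the
states $(\lambda,s_\lambda,\iota)$ with $\iota$ at most the multiplicity of
$\lambda$ are \emph{marked} and receive the score of $\lambda$. Every other
state has score zero.

Each basis state has at most one nonzero charge, of magnitude at most one. Its
energy has magnitude at most $r$. Thus~\eqref{eq:G} holds, and we may take
$\alpha_0=r$ and $\alpha_i=1$. The block encodings have the form
$\sum_x|x\rangle\langle x|\otimes R_x$, where $R_x$ is a one-qubit rotation
determined by the relevant diagonal entry.

\emph{The optimal value.} Define $\bar\mu_i=m_{z^{(i)}}$ for $i\le c'$ and
$\bar\mu_i=0$ otherwise. Then $|\bar\mu_i|\le\varrho/3$. An active tree label
$(i,uz)$ with $|uz|=j$ satisfies
$z(\bar\mu_i-m_u)\le-\frac23\varrho\,4^{-j}$. All walls and active tree labels
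therefore have nonpositive scores at $\bar\mu$, and so
$E\ge g(\bar\mu)=-3\eps b$. Conversely, some basis state has zero charges and
energy $-3\eps b$. Hence the instance is feasible and $E=-3\eps b$. An estimate
of $E$ to accuracy $\eps$ determines $b$.

\emph{The radius hypothesis.} Let $T=\eps/(4\ln d)$. The partition function is a
constant plus $\sum_iZ_i(\mu_i)$, where $Z_i$ collects the marked states of
coordinate $i$. The walls make each $Z_i$ strictly convex and coercive. For
$i>c'$ its minimizer is zero. For $i\le c'$ we have $Z_i(\bar\mu_i)\le d$,
whereas $Z_i(t)\ge e^{2\varrho/(3T)}>d$ when $|t|\ge\varrho$. The maximizer of
$f_T$ thus has norm at most $\varrho\sqrt{c'}=r$.

\emph{Coarse scores dominate fine ones.} For $|u|=j-1$, the larger of the scores
of $(i,u{+})$ and $(i,u{-})$ is
\begin{equation}
\varphi_u(\mu_i)\coloneqq4^{-j}|\mu_i-m_u|+\tfrac12\varrho\,16^{-j}.
\end{equation}
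We have $|m_{uz}-m_u|=\varrho\,4^{-j}$ and $\frac14+\frac1{32}\le\frac12$, and
also $\frac12\varrho\,16^{-k}\ge3\eps$. It follows that
\begin{equation}
\varphi_{uz}(t)\le\varphi_u(t)\quad\text{and}\quad3\eps\le\varphi_u(t)
\qquad\text{for all }t\in\RR,\ |u|<k.
\label{eq:dominate}
\end{equation}

\subsection{Revealing the instance gradually}

Suppose that an algorithm as in the theorem uses at most $B/1250$ samples in
expectation on every instance. Stop it if it tries to exceed $N\coloneqq B/25$
samples or $50J$ queries. By Markov's inequality, it still finds $b$ with
probability at least $2/3-2/50>0.62$.

First we modify the thermal distribution by adding weight one to each marked
state. At most $d/M$ states are marked and the new total weight is at least $d$,
so each sample changes by at most $1/M$ in total variation. To describe the new
distribution, give each label a \emph{weight} equal to its multiplicity times
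$e^{\text{score}/T}$. Add a \emph{background} label of weight $d$ that is always
active. A sample is produced by choosing an active label with probability
proportional to its weight, and then returning a uniformly random marked state
of that label. For the background, we return a uniformly random basis state.

We generate these samples by rejection, keeping a revealed prefix $u_i$ of each
$z^{(i)}$. The prefixes are initially empty. The labels that may still be active
fall into three classes.
\begin{itemize}
\item The \emph{known} labels are the background, the walls, and the labels
$(i,u)$ with $u$ a nonempty prefix of $u_i$. Their keys are revealed.
\item The \emph{frontier} labels are $(i,u_i{+})$ and $(i,u_i{-})$, for each $i$
with $|u_i|<k$.
\item The \emph{deep} labels are $\star$ and the proper extensions of frontier
labels.
\end{itemize}
The sampler proposes one of these labels with probability proportional to its
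weight. It accepts the proposal if the label is active, and otherwise it tries
again. A frontier proposal is decided by revealing the next sign of $z^{(i)}$,
after which the classes are updated. If a deep label is proposed, or if all $B$
signs have been revealed, we raise an \emph{alarm} and reveal the whole
instance. From then on, only active labels are proposed.

Every proposal set contains all active labels with their correct weights. So,
given the instance and the past, each accepted label has exactly the required
distribution.

Before the alarm, a proposal is deep with probability at most $9/M$. To see
this, fix $i$ with $|u_i|<k$, and let $w_i$ be the larger of its two frontier
weights. There are at most $2^{l+1}$ labels that lie $l$ levels below this
frontier. By~\eqref{eq:dominate}, each has weight at most $M^{-l}w_i$. Their
total weight over $l\ge1$ is at most $8w_i/M$. Before the alarm at least one
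such $i$ exists, and by~\eqref{eq:dominate} the weight of $\star$ is at most
$w_i/M$. These bounds hold for every $\mu$ and every $T>0$.

\subsection{Removing the queries}

Define the \emph{visible oracle} as follows. Before the alarm, it treats only
the states of known labels as marked. After the alarm, it is the true oracle. In
hybrid $t$, the first $t$ queries use the visible oracle and the others use the
true oracle. All hybrids use the sampler above.

Hybrids $t-1$ and $t$ agree until query $t$. Suppose that no alarm has occurred
by then, and condition on the revealed data. The keys of the labels that are not
known have never been read, so they are uniform and independent of the state of
the algorithm. The two oracles differ only on the range of
\begin{equation}
\Pi=\sum_{\lambda\text{ not known}}
|\lambda,s_\lambda\rangle\langle\lambda,s_\lambda|\otimes I.
\end{equation}
For a purification $\psi$ of the state of the algorithm,
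$\Ex\|\Pi\psi\|^2\le1/M$. The two queries therefore produce states at expected
trace distance at most $2\,\Ex\|\Pi\psi\|\le2/\sqrt M$. After this query, the
hybrids apply the same operations. Summing over $t$, the success probabilities
in hybrids $0$ and $50J$ differ by at most $100J/\sqrt M\le0.02$.

Now consider hybrid $50J$. Until the alarm, nothing depends on $b$ or on the
unrevealed signs. Each frontier proposal is thus accepted with conditional
probability exactly $1/2$. At most $N$ proposals are accepted, so the expected
number of signs revealed by frontier proposals is at most $2N$. The probability
that all $B$ signs are revealed in this way is at most $2N/B=0.08$.

Each proposal before the alarm either completes a sample or reveals a sign.
There are hence at most $N+B$ opportunities for a deep proposal, and
\begin{equation}
\Pr[\text{alarm}]\le0.08+\frac{9(N+B)}M.
\end{equation}
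Without an alarm, the output is independent of $b$. Adding the errors from the
modified samples and from the hybrids, the truncated algorithm finds $b$ with
probability at most
\begin{equation}
\frac12+0.08+\frac{9(N+B)}M+\frac NM+0.02\le0.601.
\end{equation}
This contradicts the lower bound $0.62$ and completes the proof.\qed

\end{document}
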